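# From Steiner Forests to Steiner Networks: Cross-Monotonic Cost Shares with Budget Balance poly(log log k) when Edges May Be Duplicated

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Steiner network game, each of $k$ players asks for a prescribed number of edge-disjoint paths between two vertices of an undirected graph. Any number of parallel copies of an edge may be bought. If everybody asks for one path, this is the Steiner forest game, where the best budget balance factor of a cross-monotonic cost sharing method is 2. For general requirements, the methods known to us lose a factor logarithmic in $k$ or in the largest requirement.

We give a deterministic, polynomial-time, cross-monotonic method for this game with budget balance factor $O((\log\log k)^{20})$. The bound depends neither on the graph nor on the requirements, and it carries over to a group-strategyproof mechanism. Whether a constant factor is possible remains open.

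## 1 Introduction

**The Steiner network problem.** Let $G=(V,E)$ be a connected undirected graph with non-negative edge costs $c$. Player $i\in\{1,\dots,k\}$ has two terminals $s_i,t_i$ and a positive integer requirement $r_i$. A multiset of edges serves player $i$ if it contains $r_i$ edge-disjoint $s_i,t_i$-paths. Every copy of an edge $e$ costs $c(e)$, and *the number of copies is unrestricted throughout this paper*. We write $\mathrm{opt}_Q$ for the least cost of serving a set $Q$ of players.

Agrawal, Klein and Ravi [1] gave an $O(\log(1+r_{\max}))$-approximation for this problem, and Jain [9] gave a 2-approximation.

**Cost sharing mechanisms.** For every $Q$, a *cost sharing method* returns a network that serves $Q$, of cost $c(Q)$, together with shares $\xi_Q(i)\ge0$. It is *$\beta$-budget balanced* if
$$c(Q)/\beta\ \le\ \sum_{i\in Q}\xi_Q(i)\ \le\ \mathrm{opt}_Q .$$
The two inequalities are called *cost recovery* and *competitiveness*. The method is *cross-monotonic* if $\xi_{Q'}(i)\le\xi_Q(i)$ whenever $i\in Q\subseteq Q'$. By the work of Moulin and Shenker [14], such a method yields a group-strategyproof mechanism with the same budget balance.

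Jain and Vazirani [10] achieved $\beta=2$ for Steiner trees, and Könemann, Leonardi and Schäfer [12] did so for Steiner forests. Könemann, Leonardi, Schäfer and van Zwam [13] explained the forest shares through a new LP relaxation and proved that 2 is optimal. Higher connectivity is the natural next case. Jain's algorithm does not settle it, because problems with a 2-approximation can require a polynomially large $\beta$, as vertex cover does [8].

Two standard approaches give logarithmic factors. The first rounds requirements to powers of two and applies [12] to each class, which gives $O(\log(1+r_{\max}))$. Bleischwitz and Schoppmann [3] take a related level-by-level approach in a model where players bid for connectivity levels. The second embeds the graph into random trees [5] and shares the cost of each tree edge, which gives $O(\log k)$. We know of no better bound.

Any method that treats different requirements separately loses $\Omega(\log k)$. To see this, start with one edge, and for $D$ rounds replace every edge by two parallel paths of two edges each. Give the final edges unit cost. For each edge present after round $j\in\{0,\dots,D\}$, create a player who wants $2^{D-j}$ paths between its ends. One copy of the final graph, of cost $4^D$, serves everybody. But the players of round $j$ have at least $\frac23 4^j$ terminal locations at mutual distance at least $2^{D-j}$, so they alone cost at least $4^D/3$.

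**Our contribution:** We improve the dependence on $k$ exponentially.

**Theorem 1.** *The Steiner network game with $k$ players, arbitrary requirements and unrestricted parallel copies has a cross-monotonic cost sharing method that is $O((\log\log k)^{20})$-budget balanced and runs in deterministic polynomial time.*

The improvement is asymptotic, and we have not optimized the exponent. For bounded requirements, layering [12] remains better. The best lower bound we know is the factor 2 of [13].

In our method, terminals are charged for balls around them at many radii. The charge for a ball is waived if smaller balls inside it carry nearly the same charge and can be connected cheaply. Cross-monotonicity forces us to count smaller balls whose own charges are waived. This creates chains of waivers, and every link of a chain may require a new piece of network. We keep the chains short by giving the radii $O(\log\log k)$ random ranks and letting only higher ranks justify a waiver. The main work is to show that almost all charges are still waived.

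Several ingredients are borrowed. Lifetimes that depend only on a player's own distance come from [12]. Counting contributions that nobody pays goes back to Pál and Tardos [15]. Our ranks resemble those of Cohen's least-element lists [4]. We also use sparse partitions and ball growing [2, 11], Caro–Wei weights, and Vitali-type covering arguments.

**Organization of the paper:** Section 2 defines the method and Section 3 proves cost recovery. Section 4 reduces competitiveness to a geometric lemma, which is proved in Section 5.

## 2 A cross-monotonic cost sharing method for Steiner networks

**The cut relaxation.** For $S\subseteq V$, let $f(S)$ be the largest requirement of a player in $Q$ with exactly one terminal in $S$, or 0 if there is none. Let $\delta(S)$ be the set of edges leaving $S$, and put
$$\mathrm{lp}_Q:=\min\{c(x):\ x\ge0,\ \ x(\delta(S))\ge f(S)\ \ \forall S\subseteq V\}.$$

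**Theorem 2** (Jain [9]). *A network that serves $Q$ and costs at most $2\,\mathrm{lp}_Q$ can be found in polynomial time.*

Let $d$ be the shortest-path metric. The parsimonious property [7] implies that $\mathrm{lp}_Q$ is unchanged if we pass to the metric closure and delete all non-terminal vertices. We do this, identify vertices at distance zero, and ignore players whose terminals coincide. We also round requirements up to powers of two, which at most doubles $\mathrm{lp}_Q$. Until the final proof, $\mathrm{lp}_Q$ and $\mathrm{opt}_Q$ refer to this modified instance.

Terminals of different players are regarded as distinct. For a terminal $v$, let $r_v$ be its player's requirement and $d_v$ the distance to its mate. Then $r_vd_v\le \mathrm{lp}_Q$ for all terminals of $Q$. We write $B(p,\rho)$ for the set of vertices within distance $\rho$ of $p$.

Put $n:=\max\{2k,16\}$ and
$$N:=\lceil\log_2 n\rceil,\quad H:=\lceil 4\log_2N\rceil,\quad \Lambda:=2^H,\quad \varepsilon:=\frac1{50H},\quad \Delta:=1000H^2,\quad \Gamma:=280\Delta .$$
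Thus $H\ge8$, $\Lambda\ge N^4$ and $\varepsilon\Delta=20H$.

**Scales and sites.** A *scale* is an integer $j$, and its radius is $\rho_j:=\Delta^j$. Let $j_v$ be the largest scale with $\rho_{j_v}\le d_v$. Terminal $v$ is *alive* at the scales $j_v-N,\dots,j_v$. The smallest of these has radius at most $d_v/n^2$.

**Theorem 3** (Jia et al. [11], building on [2]; see also [6]). *There is a constant $c_0$ with the following property. Given a metric on at most $n$ points and $D>0$, one can compute in polynomial time a partition into cells of diameter at most $D$ such that every ball of radius $D/(c_0N)$ meets at most $c_0N$ cells.*

For each scale $j$, fix such a partition of $V$ with $D=\rho_{j-1}$, and fix a center in each cell. These choices do not depend on $Q$.

A *site* $a$ consists of a requirement $r_a$, a scale $j_a$, and a cell of that scale, whose center we call $p_a$. Its radius is $\rho_a:=\rho_{j_a}$, its ball is $B_a:=B(p_a,\rho_a)$, and its *mass* is $m_a:=r_a\rho_a$. A terminal of $Q$ *occupies* $a$ if it lies in the cell, has requirement $r_a$, and is alive at scale $j_a$. Once $Q$ is fixed, we consider occupied sites only.

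Two sites are *peers* if they have the same requirement and scale. Let $n_a$ be the number of peers of $a$, including $a$, whose centers are within $20\rho_{j_a-1}$ of $p_a$. The *weight* of $a$ is
$$w_a:=1/\min\{n_a,\Lambda\}.$$

**Covers.** A non-negative vector $\alpha$ on the sites is a *packing* if $\sum_{b:\,p\in B_b}\alpha_b\le1$ for every $p\in V$. Its *density* at vertex $p$ and scale $\ell$ is
$$\mathrm{dens}_\alpha(p,\ell):=\frac1{\rho_\ell}\sum\{\alpha_bm_b:\ j_b\le\ell,\ d(p,p_b)\le2\rho_\ell\}.$$

Let $J$ be a set of scales. A *$J$-cover* of a site $a$ is a packing $\alpha$ together with a vector $y\in\mathbb R_{\ge0}^E$ such that the following hold.

- **(C1)** If $\alpha_b>0$, then $j_b\in J$, $\ j_a-2N\le j_b\le j_a-2$, and $d(p_a,p_b)+\rho_b\le(1-\varepsilon)\rho_a$.
- **(C2)** $\sum_b\alpha_bm_b=(1-12\varepsilon)m_a$.
- **(C3)** $c(y)\le\Gamma m_a$. Moreover, for all $p\in V$ and $\ell<j_a$, we have $\mathrm{dens}_\alpha(p,\ell)\le\Gamma r_a$, and $\mathrm{dens}_\alpha(p,\ell)\le y(\delta(S))$ whenever $B(p,2\rho_\ell)\subseteq S\subseteq V\setminus\{p_a\}$.

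**The shares.** Give each scale $j$ an independent *rank* $h(j)\in\{0,\dots,H\}$, with $\Pr[h(j)\ge t]=2^{-t}$ for $0\le t\le H$. Let $J_t:=\{j:h(j)>t\}$. A site $a$ is *exposed* if it has no $J_{h(j_a)}$-cover. Define
$$\pi_Q(a):=w_a\,m_a\,\Pr[a\text{ is exposed}],\qquad \Pi(Q):=\sum_a\pi_Q(a).$$
We divide $\pi_Q(a)$ equally among the terminals that occupy $a$. The *raw share* of a player is the total charged to its two terminals. The final shares will be the raw shares divided by a number that depends only on $k$.

By (C1), the existence of a $J_t$-cover of $a$ is independent of $h(j_a)$ and $h(j_a-1)$. For $t<H$, the events $h(j_a)=t$ and $j_a-1\in J_t$ both have probability $2^{-t-1}$. Hence
$$\Pr[a\text{ is exposed}]=\frac1\Lambda+\sum_{t=0}^{H-1}\Pr[\,j_a-1\in J_t\text{ and $a$ has no $J_t$-cover}\,].\tag{1}$$

**Lemma 1.** *The raw shares are cross-monotonic and can be computed in deterministic polynomial time.*

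*Proof.* When players are added, occupied sites stay occupied and covers remain covers. Neither $n_a$ nor the number of occupants of $a$ decreases. So no terminal's charge for any site increases.

There are at most $n(N+1)$ occupied sites. For fixed $J$, the existence of a cover is a linear feasibility problem. Only $2N$ values of $\ell$ matter in (C3), and its cut constraints can be separated by minimum cut computations. To evaluate (1), enumerate the $2^{2N}\le4n^2$ possible intersections of $J_t$ with the $2N$ scales below $j_a$. ∎

## 3 Cost recovery

Fix $Q$ and the ranks. A site $a$ is *delegating* if some peer $a'$ with $d(p_a,p_{a'})\le\varepsilon\rho_a$ is not exposed, where $a'=a$ is allowed. In that case fix such an $a'$ and a $J_{h(j_a)}$-cover $(\alpha^a,y^a)$ of it. By (C1), all balls in the support of $\alpha^a$ lie in $B_a$. All other sites are *paying*.

**Lemma 2.** *If $a$ is paying, then the exposed peers of $a$ with centers in $B_a$ have total weight at least $1/2$.*

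*Proof.* For $0\le t\le H$, let $u_t\ge1$ count the peers with centers within $20t\rho_{j_a-1}$ of $p_a$. They are all exposed, since $20H\rho_{j_a-1}=\varepsilon\rho_a$. If $u_{t+1}\le2u_t$ for some $t<H$, then each peer counted by $u_t$ has weight at least $1/(2u_t)$. Otherwise $u_H\ge\Lambda$, and every weight is at least $1/\Lambda$. ∎

**The sweep.** The following procedure is used only in the analysis. It maintains a packing $z$ and a vector $x\in\mathbb R^E_{\ge0}$, both initially zero. It also creates *hubs*, each with a location, a radius and a capacity. For each scale $j$, in decreasing order, it performs two steps.

1. Examine the sites $a$ of scale $j$ one at a time. If $\sum\{z_bm_b:B_b\cap B_a\ne\emptyset\}\le m_a/2$, then *open* $a$. That is, set all these $z_b$ to 0, set $z_a:=1$, and create a hub at $p_a$ of radius $\rho_j$ and capacity $r_a$.
2. For each site $a$ of scale $j$, record $\bar z_a:=z_a$ and set $z_a:=0$. If $a$ is delegating, also add $\bar z_a\alpha^a$ to $z$, add $\bar z_ay^a$ to $x$, and create a hub at $p_{a'}$ of radius $\rho_j$ and capacity $\bar z_a\Gamma r_a$.

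Both steps keep $z$ a packing. After scale $j$ is processed, $z$ is supported on smaller scales, so it ends at zero.

Let $m_{\rm open}$ be the total mass of the opened sites. Let $m_{\rm del}$ and $m_{\rm pay}$ be the sums of $\bar z_am_a$ over the delegating and the paying sites, respectively.

**Lemma 3.** *We have $m_{\rm del}\le H\,m_{\rm open}$ and $m_{\rm open}\le8\sum_{a\text{ exposed}}w_am_a$.*

*Proof.* Consider the non-negative potential $\sum_bz_bm_b(H-h(j_b))$. Opening $a$ raises it by at most $Hm_a$, and nothing else raises it. A delegating site $a$ lowers it by at least $\bar z_am_a$, because its cover has smaller mass and uses strictly higher ranks. This proves the first inequality.

Next follow the quantity $\sum_bz_bm_b$. Step 1 adds $m_{\rm open}$ in total and removes at most $m_{\rm open}/2$. Delegation loses $12\varepsilon\,m_{\rm del}\le m_{\rm open}/4$. The rest is removed at paying sites, so $m_{\rm pay}\ge m_{\rm open}/4$.

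Finally, the values $\bar z_a$ of any one scale form a packing. Lemma 2 therefore gives
$$m_{\rm pay}\le2\sum_{b\text{ exposed}}w_bm_b\sum_{a:\ j_a=j_b,\ p_b\in B_a}\bar z_a\ \le\ 2\sum_{b\text{ exposed}}w_bm_b.\qquad∎$$

**Lemma 4.** *For every $Q$, $\ \mathrm{lp}_Q\le O(H^5)\,\Pi(Q)$.*

*Proof.* Every site $a$, of scale $j$ say, satisfies
$$\frac{r_a}2\le\sum_{\substack{b\text{ delegating}\\ j_b>j}}\bar z_b\,\mathrm{dens}_{\alpha^b}(p_a,j)\ +\sum_{\substack{b\text{ opened},\ j_b=j\\ d(p_a,p_b)\le2\rho_j}}r_b.\tag{2}$$
This is clear if $a$ is opened. Otherwise, when $a$ was examined, $z$ had mass more than $m_a/2$ on balls meeting $B_a$. These balls have scale at most $j$ and centers within $2\rho_j$ of $p_a$. Their mass came from delegations at larger scales or from openings at scale $j$. Dividing by $\rho_j$ gives (2).

The function $f$ is weakly supermodular [9]. By standard uncrossing, the dual of the cut relaxation has an optimal solution $\lambda$ with laminar support. So $\mathrm{lp}_Q=\sum_Sf(S)\lambda_S$, and $\sum_{S:\,e\in\delta(S)}\lambda_S\le c(e)$ for each edge $e$. For every vertex $q$ and every $D\ge0$,
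$$\sum\{\lambda_S:\ q\in S,\ B(q,D)\not\subseteq S\}\le D.\tag{3}$$
Indeed, these sets form a chain. A vertex of $B(q,D)$ outside the largest one is separated from $q$ by all of them.

For each $S$ in the support with $f(S)>0$, choose a terminal $v\in S$ with $r_v=f(S)$ whose mate is outside $S$. Call $S$ *negligible* if $B(v,3\rho_{j_v-N})\not\subseteq S$. By (3), negligible sets contribute at most $\sum_v3r_vd_v/n^2\le \mathrm{lp}_Q/2$ to the dual value.

Suppose that $S$ is not negligible. Let $j$ be the largest scale at which $v$ is alive and $B(v,3\rho_j)\subseteq S$. Then $B(v,3\rho_{j+1})\not\subseteq S$. For $j=j_v$ this holds because that ball contains the mate of $v$. Let $a$ be the site of scale $j$ that $v$ occupies, and note that $B(p_a,2\rho_j)\subseteq S$.

Every nonzero term of (2) belongs to a hub of some radius $\rho\ge\rho_j$, whose location $q$ is within $3\rho$ of $v$. In particular $B(q,4\Delta\rho)\not\subseteq S$. If $q\notin S$, then the term comes from a delegating site $b$ and is at most $\bar z_by^b(\delta(S))$ by (C3). If $q\in S$, we bound the term by the capacity of the hub. Thus
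$$\frac{f(S)}2\le x(\delta(S))+\sum\{\text{capacity of hub }(q,\rho):\ q\in S,\ B(q,4\Delta\rho)\not\subseteq S\}.$$
Multiply by $\lambda_S$, sum over the non-negligible sets, and apply (3) to each hub. Since $c(x)\le\Gamma m_{\rm del}$, we get
$$\mathrm{lp}_Q/4\le\Gamma m_{\rm del}+4\Delta(\Gamma m_{\rm del}+m_{\rm open}).$$
By Lemma 3, the right side is $O(H^5)\sum_{a\text{ exposed}}w_am_a$. Now take the expectation over the ranks. ∎

## 4 Competitiveness

From now on we view each edge $e$ as a segment of length $c(e)$ and extend $d$ to the points of these segments.

Call $Q$ *narrow* if its requirements lie within a factor $n^3$ of each other and its distances $d_v$ lie within a factor $n^4$. A narrow set has at most $3N+1$ different requirements, and its occupied scales differ by at most $2N$.

Competitiveness rests on the following lemma, which we prove in Section 5.

**Lemma 5.** *Let $Q$ be narrow and let $J$ be a set of scales. Let $\mathcal F$ be a set of sites whose scales all have the same parity. Suppose that:*

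1. *every $a\in\mathcal F$ has $j_a-1\in J$ and has no $J$-cover;*
2. *distinct sites of $\mathcal F$ with the same scale $j$ have centers more than $10\rho_{j-1}$ apart;*
3. *every $a\in\mathcal F$ is occupied by a terminal $v_a$ that is also alive at scale $j_a-1$.*

*Then $\sum_{a\in\mathcal F}m_a\le O(H^{14})\,\mathrm{opt}_Q$.*

**Lemma 6.** *If $Q$ is narrow, then $\Pi(Q)\le O(H^{15})\,\mathrm{opt}_Q$.*

*Proof.* We first bound the total mass of all sites. Fix a requirement $r$ and a scale $j$, and let $\eta:=\rho_{j-1}/(c_0N)$. Among the terminals of requirement $r$ that are alive at $j$, take a maximal set $T$ with pairwise distances above $\eta$. The balls of radius $\eta/2$ around them are disjoint, and $r$ edge-disjoint paths lead from each center out of its ball. Hence $|T|\,r\eta/2\le\mathrm{opt}_Q$. By Theorem 3, at most $c_0N|T|$ sites with this requirement and scale are occupied. Summing over $r$ and $j$ gives
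$$\sum_am_a\le O(\Delta N^4)\,\mathrm{opt}_Q\le O(\Delta\Lambda)\,\mathrm{opt}_Q.\tag{4}$$

Now fix $J$, and let $U$ be the set of sites that satisfy condition 1 of Lemma 5. At each scale $j$, go through $U$ in order of non-increasing requirement. Select a site unless its center is within $10\rho_{j-1}$ of the center of a site already selected at that scale. In that case assign it to such a site. Each selected site is assigned to itself.

The peers assigned to one selected site $a$ have centers within $20\rho_{j-1}$ of each other, so their values $1/n_b$ sum to at most 1. All requirements assigned to $a$ are powers of two and at most $r_a$. Since $w_b\le1/n_b+1/\Lambda$, inequality (4) gives
$$\sum_{b\in U}w_bm_b\le2\sum_{a\text{ selected}}m_a+O(\Delta)\,\mathrm{opt}_Q.$$

At most $n$ selected sites violate condition 3, and each has mass at most $\mathrm{opt}_Q/n^2$. Split the others by the parity of their scales and apply Lemma 5. This shows that $\sum_{b\in U}w_bm_b\le O(H^{14})\,\mathrm{opt}_Q$ for every $J$. The claim follows from (1) and (4). ∎

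**Lemma 7.** *For every $Q$, $\ \Pi(Q)\le O(H^{15})\,\mathrm{lp}_Q$.*

*Proof.* Let $Q_g$ consist of the players with requirement in $[n^{3g},n^{3g+3})$. Let $x^*$ be an optimal fractional solution for $Q$, and put
$$x^g_e:=\min\{x^*_e,n^{3g+3}\}-\min\{x_e^*,n^{3g-3}\}.$$
The first term alone is feasible for $Q_g$. There are at most $n^2$ edges, so the second term removes at most $n^{3g}/2$ from any cut. Hence $2x^g$ is feasible for $Q_g$. As $\sum_gx^g\le2x^*$, we obtain $\sum_g\mathrm{lp}_{Q_g}\le4\,\mathrm{lp}_Q$.

Let $D_g$ be the largest distance $d_v$ in $Q_g$. A player of $Q_g$ with $d_v\le D_g/n^4$ has raw share at most $4r_vd_v\le4\,\mathrm{lp}_{Q_g}/n$. The remaining players form a narrow set $Q'_g$. By Lemma 1, their raw shares in $Q$ sum to at most $\Pi(Q'_g)$. This is $O(H^{15})\,\mathrm{lp}_{Q_g}$ by Lemma 6 and Theorem 2. Summing over $g$ completes the proof. ∎

## 5 Sites without covers have small total mass

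This section proves Lemma 5. We turn an optimal network into a family of curves and assign stretches of these curves to the sites. If most of the stretches of a site are also assigned to many comparable smaller sites, we build a cover from those sites. All other sites can be charged to the length of the curves.

For $a\in\mathcal F$, let $a^-$ be the site of scale $j_a-1$ that $v_a$ occupies. Write $q_a$ for its center and $\rho_a^-:=\rho_{j_a-1}$ for its radius. Then $d(q_a,v_a)\le\rho_a^-/\Delta$ and $d(q_a,p_a)\le1.1\rho_a^-$.

The *zone* $Z_a$ is the set of points within distance $(1+\varepsilon)\rho_a^-$ of $q_a$. For distinct sites of $\mathcal F$ of the same scale, the terminals $v_a$ are more than $8\rho_a^-$ apart, and the zones are more than $5\rho_a^-$ apart.

**Curves.** All curves are piecewise linear. An *arc* is the restriction of a curve to a parameter interval. Disjointness and containment of arcs refer to these intervals, so repeated visits to one location are distinguished.

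**Lemma 8.** *There is a finite family of curves of total length at most $2\,\mathrm{opt}_Q$ with the following property. For every $a\in\mathcal F$, at least $r_a/8$ arcs with disjoint interiors lie in $Z_a$ and have their ends at distance at least $\rho_a^-/5$.*

*Proof.* Fix an optimal network and start with no curves. Process $\mathcal F$ by decreasing scale. For the current site $a$, let $u_a:=\rho_a^-/4$. An *excursion* is a maximal arc that stays within distance $2u_a$ of $v_a$ and comes within distance $u_a$ of it.

If there are at least $r_a/8$ excursions, do nothing. Otherwise *rebuild* at $a$ as follows.

- Replace each excursion by a *detour* with the same ends, made of two shortest paths that meet at $v_a$. A detour has length at most $4u_a$.
- Take $r_a$ edge-disjoint paths of the optimal network from $v_a$ to its mate. Cut each at its first point at distance $u_a$ from $v_a$, and add these initial pieces as new curves.

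The ends of a curve never move. When new curves are added at $a$, older curves come within distance $u_a$ of $v_a$ only on detours. So the parts that are not detours always use disjoint portions of the optimal network, where parallel copies count as distinct. Their total length is at most $\mathrm{opt}_Q$.

Let $X:=\sum r_au_a$, summed over the sites at which we rebuild. The detours have total length at most $X/2$. The distances between the ends of the curves sum to $X$, so the final length $L_0$ is at least $X$. Hence $L_0\le\mathrm{opt}_Q+L_0/2$, which is the length bound.

Consider the moment when $a$ is processed. Curves created earlier at the same scale are far from $v_a$. Curves created at larger scales have their ends more than $4u_a$ apart. So every excursion reaches distance $2u_a$ from $v_a$. In either case, processing $a$ leaves at least $r_a/8$ disjoint arcs within distance $2u_a$ of $v_a$ whose ends are at least $u_a$ apart.

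Other sites of the same scale do not affect these arcs. Parametrize each detour on the interval of the excursion it replaces. The rebuilds of a smaller scale $\ell$ then move each point by at most $\rho_{\ell-1}$. The total later movement is at most $2\rho_a^-/\Delta^2$, and the claim follows. ∎

**Steps and windows.** Put $\sigma_j:=\rho_{j-1}/20$ and $M:=20(1-4\varepsilon)\Delta$. Then $M$ is an integer, $M\sigma_j=(1-4\varepsilon)\rho_j$, and $2M+1\le40\Delta$. Replace each curve of Lemma 8 by one that traverses it $2M+3$ times, alternately forwards and backwards. The total length becomes
$$L=O(\Delta)\,\mathrm{opt}_Q.$$

We define breakpoints for the scales of the parity of $\mathcal F$, going upwards from the smallest scale in $\mathcal F$. The start of each curve is a $j$-breakpoint. The next $j$-breakpoint is the first later $(j-2)$-breakpoint at distance at least $\sigma_j$ from the current one. At the smallest scale, every point is a candidate.

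The arc between consecutive $j$-breakpoints is a *$j$-step*. Its ends are at least $\sigma_j$ apart, and it is a union of steps of each smaller scale. By induction, every point of a $j$-step is within
$$\sigma_j+(1+\varepsilon)\sigma_{j-2}\le(1+\varepsilon)\sigma_j$$
of the start of that step. The same holds for the leftover arc at the end of a curve.

A *window* for $a\in\mathcal F$ is a run of $2M+1$ consecutive $j_a$-steps whose middle step meets $Z_a$. Since $(M+2)(1+\varepsilon)\sigma_j+2.2\rho_{j-1}\le(1-2\varepsilon)\rho_j$, we have:

> **(W)** A window for $a$ stays within distance $(1-2\varepsilon)\rho_a$ of both $q_a$ and $p_a$. A run of at most $M+1$ consecutive $j$-steps has diameter at most $\rho_j$.

Let $\kappa_a$ be the largest number of windows for $a$ of which no two share a step. Fix such a collection, and call its $(2M+1)\kappa_a$ steps *the steps of $a$*. Put $\theta_a:=r_a/(2\kappa_a)$, so that
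$$m_a=40\Delta\,\theta_a\kappa_a\sigma_{j_a}.\tag{5}$$

**Lemma 9.** *Every $a\in\mathcal F$ has $\kappa_a\ge1$ and $\theta_a\le160\Delta$. Each step is a step of at most $2M+1$ sites. For each scale $j$, $\ \sum_{a:\,j_a=j}\kappa_a\sigma_j\le L$.*

*Proof.* Let $j=j_a$. Each arc given by Lemma 8 has its ends at least $4\sigma_j$ apart. So each of its $2M+3$ copies has a $j$-breakpoint in its interior. The step that starts at such a breakpoint of the middle copy is the middle step of a window for $a$. This gives at least $r_a/8$ distinct windows. Windows whose positions along the curves are congruent modulo $2M+1$ share no step. Thus $\kappa_a\ge r_a/(8(2M+1))$, which proves the first claim.

A $j$-step meets at most one zone of scale $j$. So it is the middle step of at most one of the fixed windows. The other two claims follow. ∎

By (5) and Lemma 9, the sites with $\theta_a<1/\Lambda$ have total mass at most $40\Delta(2N+1)L/\Lambda=O(H^4)\,\mathrm{opt}_Q$. The remaining sites fall into $O(H/\varepsilon)=O(H^2)$ classes of the form
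$$\mathcal A=\{a\in\mathcal F:\ \theta\le\theta_a<(1+\varepsilon)\theta\}.$$
Fix one class. It suffices to show that its mass is $O(H^{12})\,\mathrm{opt}_Q$.

**Good and bad steps.** A step is *marked* if it is a step of some site in $\mathcal A$. The *type* of a $j$-step $P$ is $\lfloor\log_2(\mathrm{length}(P)/\sigma_j)\rfloor\ge0$. Let $K:=2\Delta/\varepsilon$.

A point of $P$ is *deep in $P$* if it lies in at least $K$ marked steps that have smaller scale than $P$ and the same type. For this purpose we regard steps as half-open, so that the steps containing a point form a chain. A marked $j$-step $P$ is *good* if its points that are not deep in $P$ have total length at most $\varepsilon\sigma_j$. Otherwise it is *bad*.

**Lemma 10.** *The sum of $\sigma_j$ over all bad $j$-steps and all $j$ is $O(HK/\varepsilon)\,L$.*

*Proof.* A $j$-step of type greater than $H$ has length at least $\Lambda\sigma_j$. Such steps contribute at most $(2N+1)L/\Lambda\le L$.

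Fix one of the other $H+1$ types. Among the marked steps of this type that contain a given point, the point fails to be deep only in the $K$ smallest. So the non-deep parts of these steps have total length at most $KL$. Each bad $j$-step accounts for more than $\varepsilon\sigma_j$ of this length. ∎

**Lemma 11.** *If at most an $\varepsilon$-fraction of the steps of a site $a\in\mathcal A$ are bad, then $a$ has a $J$-cover.*

*Proof.* Write $j:=j_a$ and $\sigma:=\sigma_j$. Note that $\varepsilon\sigma=H\rho_{j-2}\ge8\rho_{j-2}$.

*Disjoint balls.* Go through the sites $b\in\mathcal A$ of scale below $j$, by decreasing scale. *Keep* $b$ if the closed ball of radius $\rho_b^-$ around $q_b$ is disjoint from those of the sites already kept. If $b$ is kept, let $b^*:=b$. Otherwise let $b^*$ be a previously kept site whose ball meets that of $b$. This site has strictly larger scale than $b$. In both cases
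$$d(q_b,q_{b^*})+(1+\varepsilon)\rho_b^-\le(1+\varepsilon)\rho_{b^*}^-,\tag{6}$$
and hence $Z_b\subseteq Z_{b^*}$.

*The sites along a good step.* Let $P$ be a good step of $a$, and let $\varphi$ denote the distance from the start of $P$. A point $x$ that is deep in $P$ lies in a chain of marked steps of smaller scale and the same type as $P$. Let $P_1(x),\dots,P_K(x)$ be the first $K$ of them in order of decreasing scale.

Call a deep point $x$ *useful* if $\varepsilon\sigma\le\varphi(x)\le(1-\varepsilon)\sigma$. A useful point is at distance at least $8\rho_{j-2}$ from both ends of $P$. Let $T(P)$ be the set of sites $b\in\mathcal A$ that have one of $P_1(x),\dots,P_K(x)$ as a step, for some useful $x$. For such $b$ and $x$, (W) and (6) give
$$d(x,q_b)\le\rho_b,\qquad d(x,q_{b^*})\le2\rho_{b^*}.\tag{7}$$

The window of $b$ that contains $x$ has diameter at most $2\rho_{j-2}$, so it lies in $P$. It contains a point $x'\in Z_b\subseteq Z_{b^*}$. Take a step of the scale of $b^*$ that contains $x'$, and extend it by $M$ steps in each direction. By (W), this stays within $3\rho_{j-2}$ of $x$ and never reaches an end of $P$. Therefore
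$$P\text{ contains a window for }b^*\text{, for every }b\in T(P).\tag{8}$$

*These sites account for almost all of the progress of $P$.* Let $I_b$ be the interval of radius $(1+\varepsilon)\rho_b^-$ around $\varphi(q_b)$. By (6) and (7), $I_b\subseteq I_{b^*}\subseteq[0,\sigma]$ for $b\in T(P)$. Let $Y:=\bigcup_{b\in T(P)}I_b$, and write $|\cdot|$ for Lebesgue measure. We claim that
$$|Y|\ge(1-4\varepsilon)\sigma.\tag{9}$$

On $P$, the function $\varphi$ takes every value in $[\varepsilon\sigma,(1-\varepsilon)\sigma]$. It is 1-Lipschitz and $P$ is good, so the values taken at non-deep points have measure at most $\varepsilon\sigma$. It remains to bound the set $X$ of values outside $Y$ that are taken at useful points.

Let $s\in X$. By (7), there are $K$ different scales $\ell$ for which $s$ is within $\rho_\ell$ of a component of $Y$ of length at least $2\rho_{\ell-1}$. Consider a component of length $\gamma$. The points outside it and within $\rho_\ell$ of it have measure $2\rho_\ell$. Summed over all $\ell$ with $2\rho_{\ell-1}\le\gamma$, this is at most $2\Delta\gamma$. Adding over the components gives $K|X|\le2\Delta|Y|\le2\Delta\sigma$. So $|X|\le\varepsilon\sigma$, which proves (9).

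Choose an inclusion-minimal set $T^*(P)\subseteq\{b^*:b\in T(P)\}$ whose intervals cover $Y$. Partition $Y$ into measurable sets $Y(P,b)\subseteq I_b$, for $b\in T^*(P)$. By minimality, no number lies in three of these intervals. Hence $\sum_{b\in T^*(P)}\rho^-_b\le\sigma$, that is,
$$\sum_{b\in T^*(P)}\rho_b\le\rho_a/20.\tag{10}$$

*These sites are cheap to connect.* The distinct steps $P_K(x)$ partition the deep points of $P$. Let $\tau$ be the type of $P$. Such a step of scale $\ell$ has length at least $2^\tau\sigma_\ell$, while $P$ has length less than $2^{\tau+1}\sigma$. So their values $\sigma_\ell$ sum to at most $2\sigma$.

Replace each of these steps by a shortest path between its ends. The resulting curve has length at most $\varepsilon\sigma+2(1+\varepsilon)\sigma\le3\sigma$. For $b$ and $x$ as in (7), it passes within $\rho_b$ of $x$, because $P_K(x)$ has scale at most $j_b$. So it passes within $3\rho_b$ of $q_b$ for every $b\in T^*(P)$.

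Join these vertices $q_b$, and also $p_a$, to the curve by shortest paths. By (10) and (W), the result is a connected set of length at most $2\rho_a$. It contains a tree $F_P$ of $G$, of cost at most $2\rho_a$, that connects $p_a$ to all $q_b$ with $b\in T^*(P)$.

*The cover.* With sums over the good steps $P$ of $a$, define for each kept site $b$
$$\alpha_{b^-}:=\frac{\theta}{(1+\varepsilon)\,r_b\rho_b^-}\sum_{P:\ b\in T^*(P)}|Y(P,b)|.$$
All other entries of $\alpha$ are zero. Let $y:=7\theta\sum_P\chi^{F_P}$, where $\chi^{F_P}$ is the incidence vector of $F_P$.

By (8) and the maximality of $\kappa_b$, a site $b$ belongs to $T^*(P)$ for at most $\kappa_b$ steps $P$. Each contributes at most $2(1+\varepsilon)\rho_b^-$ to the sum. Hence $\alpha_{b^-}\le2\theta\kappa_b/r_b=\theta/\theta_b\le1$. The balls of the sites $b^-$ are disjoint, so $\alpha$ is a packing.

Suppose that $\alpha_{b^-}>0$. The scale of $b^-$ is in $J$ by condition 1 of Lemma 5. It is at most $j-3$, and it is at least $j-2N$ because $Q$ is narrow. By (W) and (7),
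$$d(p_a,q_b)+\rho_b^-\le(1-2\varepsilon)\rho_a+3\rho_{j-2}\le(1-\varepsilon)\rho_a.$$
This proves (C1).

For (C3), fix $p$ and $\ell$. Consider the sites $b\in T^*(P)$ with $\rho_b^-\le\rho_\ell$ and $d(p,q_b)\le2\rho_\ell$. Their sets $Y(P,b)$ are disjoint and lie in an interval of length $7\rho_\ell$ around $\varphi(p)$. So $P$ contributes at most $7\theta$ to $\mathrm{dens}_\alpha(p,\ell)$. It contributes nothing unless $F_P$ connects $B(p,2\rho_\ell)$ to $p_a$. This gives the cut inequalities. Moreover,
$$7\theta(2M+1)\kappa_a\le140\Delta r_a.$$
Hence all densities are at most $\Gamma r_a$, and $c(y)\le280\Delta\,r_a\rho_a=\Gamma m_a$.

Finally, by (9),
$$\sum_b\alpha_bm_b\ge\frac{\theta_a}{(1+\varepsilon)^2}(1-\varepsilon)(2M+1)\kappa_a(1-4\varepsilon)\sigma\ \ge\ \frac{(1-\varepsilon)(1-4\varepsilon)^2}{(1+\varepsilon)^2}\,m_a\ \ge\ (1-12\varepsilon)m_a.$$
Scaling $\alpha$ down gives (C2) and preserves the other conditions. ∎

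*Proof of Lemma 5.* No site of $\mathcal A$ has a $J$-cover. By Lemma 11, each $a\in\mathcal A$ therefore has more than $\varepsilon(2M+1)\kappa_a$ bad steps. Each step is counted for at most $2M+1$ sites, so Lemma 10 gives
$$\sum_{a\in\mathcal A}\kappa_a\sigma_{j_a}\le O(HK/\varepsilon^2)\,L=O(H^8)\,\mathrm{opt}_Q.$$
By (5) and $\theta_a\le160\Delta$, the mass of $\mathcal A$ is $O(H^{12})\,\mathrm{opt}_Q$. Summing over the $O(H^2)$ classes proves the lemma. ∎

We can now prove the main result.

**Theorem 1.** *The Steiner network game with $k$ players, arbitrary requirements and unrestricted parallel copies has a cross-monotonic cost sharing method that is $O((\log\log k)^{20})$-budget balanced and runs in deterministic polynomial time.*

*Proof.* By Lemma 7, there is an absolute constant $C$ with $\Pi(Q)\le CH^{15}\,\mathrm{lp}_Q$ for all $Q$. Let $\xi$ be the raw shares divided by $2CH^{15}$. Build the network of Theorem 2 and replace its edges by shortest paths of the original graph. By Lemma 1, this method is cross-monotonic and runs in polynomial time.

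The shares sum to at most $\mathrm{lp}_Q/2$. Rounding the requirements at most doubled the LP value, so this is at most the optimum of the original instance. By Lemma 4,
$$c(Q)\le2\,\mathrm{lp}_Q\le O(H^5)\,\Pi(Q)=O(H^{20})\sum_{i\in Q}\xi_Q(i).$$
Since $H=O(\log\log k)$, the theorem follows. ∎
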